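# A short proof of the off-policy evaluation bound for average-reward linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazić et al. (2020) bound the error of off-policy evaluation (OPE) from one trajectory of an ergodic linear Markov decision process (MDP). We give a self-contained proof of their theorem in about a page. Testing the estimator's defining constraint against the true value function gives an exact formula for the error, and two applications of an elementary martingale inequality finish the argument. The proof also determines the constant that the theorem leaves unspecified. This constant grows linearly with an effective horizon of the target policy, and we show that no estimator can avoid this growth. It becomes a universal constant when the policies overlap and the regularization is light.

## 1 Introduction

Off-policy evaluation asks for the value of one policy, given data collected by another. In the average-reward setting there is no discount factor to damp errors. If the data form a single trajectory, the samples are also dependent.

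Lazić et al. (2020, Theorem 3.2) give a finite-sample bound for this setting when rewards and dynamics are linear in known features. Their argument first controls the whole fitted model in operator norm. That step uses two Doob martingales from Abbasi-Yadkori et al. (2019), the matrix Azuma inequality, a perturbation bound for matrix inverses, and a separate analysis of the reward regression. The model error is then propagated through an infinite expansion, whose convergence comes from a Lyapunov equation.

Our proof needs neither stage. The fitted model affects the error only through its action on one fixed vector, the coefficient vector of the true value function. In that direction the regression noise is already a martingale. Mixing is needed only to keep the empirical feature covariance away from singularity. The one concentration inequality we use is proved in a few lines.

The original theorem holds "for a constant $C_J$", without saying what $C_J$ depends on. We prove it under the original assumptions, for the original estimator and regularizer, and for every sample size and confidence level. Our $C_J$ is explicit but depends on the target policy's dynamics. **With a universal $C_J$ the statement is false**, and our dependence has the optimal order (Proposition 3.5). The dependence does not show in the original proof because Appendix C there evaluates $\sum_{i\ge0}(1+\alpha)^{-i}$ as $1+\alpha$ instead of $(1+\alpha)/\alpha$. All references to that paper are to its arXiv version of June 2020.

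## 2 Preliminaries

**Problem definition.** Consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$, reward function $r$ and transition kernel $P$. We write $z=(s,a)$, and $\Pi_\pi$ for the transition matrix on such pairs under a policy $\pi$. The MDP is ergodic, meaning that the state chain of every policy is irreducible. We observe $z_1,\dots,z_{T+1}$ and the rewards $r(z_t)$, generated by a behavior policy $\beta$ from an arbitrary start. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

**Stationary distributions.** By ergodicity, $\Pi_\pi$ has one recurrent class. It therefore has a unique stationary distribution $d_\pi$, and the solutions of $\Pi_\pi f=f$ are the constant functions. The goal is to estimate $J_\pi=\mathbf E_{d_\pi}[r]$ for a target policy $\pi$.

**Linear MDPs.** For known features $\phi(z)\in\mathbb R^m$ and unknown $M_\pi,b_\pi,w$, we assume

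$$
\sum_{z'}\Pi_\pi(z,z')\,\phi(z')^\top=\phi(z)^\top M_\pi+b_\pi^\top,\qquad r(z)=\phi(z)^\top w. \tag{1}
$$

A bar appends a coordinate equal to one, so $\bar\phi^\top=[\phi^\top\ 1]$. Put $\phi(s,\pi)=\sum_a\pi(a|s)\phi(s,a)$ and

$$
x_t=\bar\phi(z_t),\qquad y_t=\phi(s_{t+1},\pi),\qquad \widehat\Sigma=\frac1T\sum_{t=1}^Tx_tx_t^\top,\qquad \Sigma_\pi=\mathbf E_{d_\pi}[\bar\phi\bar\phi^\top].
$$

## 3 Off-policy evaluation

### 3.1 The estimator

We recall the estimator analyzed in Appendix C of Lazić et al. (2020). The dynamics are fitted by least squares with regularizer $\alpha\sum_tx_tx_t^\top$, where $\alpha\ge0$:

$$
\begin{bmatrix}\widehat M_\pi\\ \hat b_\pi^\top\end{bmatrix}=\frac1{1+\alpha}\,\widehat\Sigma^{-1}\,\frac1T\sum_{t=1}^Tx_ty_t^\top. \tag{2}
$$

The fit is defined when $\widehat\Sigma$ is invertible. The reward vector $\hat w$ is fitted by ordinary least squares. Since the rewards in (1) are noiseless, $\hat w=w$ whenever (2) is defined.

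Call a state distribution $\hat\mu$ *feasible* if (2) is defined and the feature mean $e=\sum_s\hat\mu(s)\phi(s,\pi)$ satisfies

$$
e^\top=e^\top\widehat M_\pi+\hat b_\pi^\top. \tag{3}
$$

The estimate is $\widehat J_\pi=e^\top\hat w$. The original method chooses the feasible distribution of largest entropy. Like the original theorem, our results cover every feasible choice.

### 3.2 OPE error analysis

The assumptions are those of Lazić et al. (2020).

**Assumption A1** *(Mixing).* For some $\kappa>0$, every distribution $d$ on $\mathcal S\times\mathcal A$ satisfies $\|(d-d_\beta)^\top\Pi_\beta\|_1\le\exp(-1/\kappa)\|d-d_\beta\|_1$.

**Assumption A2** *(Features).* The coordinates of $\bar\phi$ are linearly independent functions, and $\|\bar\phi(z)\|\le C_\Phi$ for all $z$.

**Assumption A3** *(Excitation).* $\Sigma_\beta\succeq\sigma I$ and $\Sigma_\pi\succeq\sigma_\pi I$, with $\sigma,\sigma_\pi>0$.

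They are in force throughout. Fix $T\ge1$ and $\delta\in(0,1)$, and set

$$
\varepsilon=\sqrt{2\ln(4/\delta)/T},\qquad \alpha_0=C_\Phi^2\sigma^{-1}\kappa/\sqrt T.
$$

Here $\alpha_0$ is the regularization level of the original paper. The first lemma expresses the error as noise minus shrinkage bias.

**Lemma 3.1** (Error identity). *The matrix $I-M_\pi$ is invertible. Define*

$$
v=(I-M_\pi)^{-1}w,\qquad N=\frac1T\sum_{t=1}^Tx_t\big(y_t-\mathbf E[y_t\mid z_t]\big)^\top v.
$$

*Then every feasible distribution satisfies*

$$
\widehat J_\pi-J_\pi=\bar e^\top\widehat\Sigma^{-1}N-\alpha\,e^\top v. \tag{4}
$$

Since $\bar e$ is an average of feature vectors, $\|\bar e\|\le C_\Phi$. Only $N$ and $\widehat\Sigma$ remain to be controlled.

**Lemma 3.2** (Concentration). *With probability at least $1-\delta$,*

$$
\|N\|\le2C_\Phi^2\|v\|\,\varepsilon\qquad\text{and}\qquad\|\widehat\Sigma-\Sigma_\beta\|_F\le8C_\Phi^2(1+\kappa)\,\varepsilon. \tag{5}
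$$

Let $h_\pi=\|(I-M_\pi)^{-1}\|$. It plays the role that the horizon $1/(1-\gamma)$ plays under discounting.

**Theorem 3.3** (Policy evaluation error). *With probability at least $1-\delta$, every feasible distribution satisfies*

$$
|J_\pi-\widehat J_\pi|\le\alpha C_\Phi\|v\|+C_\Phi^3\sigma^{-1}\big(4\|v\|+32(1+\kappa)\|w\|\big)\varepsilon. \tag{6}
$$

*In particular, for $\alpha=\alpha_0$ and for every smaller $\alpha\ge 0$,*

$$
|J_\pi-\widehat J_\pi|\le C_J\,C_\Phi^4\,\kappa\,\sigma_\pi^{-1/2}\sigma^{-2}(1+\alpha)^2\sqrt{2\ln(2(m+1)/\delta)/T}\;\|w\|, \tag{7}
$$

*where $C_J=4(1+1/\kappa)(h_\pi+8)$.*

Inequality (7) is Theorem 3.2 of Lazić et al. (2020). Appendix A contains the entire proof, including both lemmas.

**Remark 1.** Bound (6) involves neither $m$ nor $\sigma_\pi$. Its proof does not use excitation under the target policy.

**Remark 2.** For $\kappa\ge1$ we have $C_J\le8h_\pi+64$. The term $1/\kappa$ covers degenerate cases such as independent samples, for which A1 holds with arbitrarily small $\kappa$.

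### 3.3 The size of the constant

The results of this subsection describe $C_J$ and are not needed for Theorem 3.3. If the behavior policy tries every action that the target uses, then A1 also controls the target chain.

**Corollary 3.4** (Overlapping policies). *Suppose that $\kappa\ge1$ and that $\beta(a|s)>0$ whenever $\pi(a|s)>0$. If $\alpha=\lambda C_\Phi^2\sigma^{-1}/\sqrt T$ with $\lambda\ge0$, then (7) holds with $C_J=72+2\lambda$.*

Thus $C_J=74$ suffices for $\lambda\le1$, while the choice $\alpha=\alpha_0$ gives $C_J=72+2\kappa$. Both Theorem 3.3 and this corollary give $C_J$ the right order in the worst case.

**Proposition 3.5** (Lower bounds). *Let $\alpha=\alpha_0$ and $\delta=1/4$. There is a universal $c>0$ such that, for every large $T$, the following two-state instances satisfying A1–A3 exist. Both have $m=1$, $w=1$, $C_\Phi=\sqrt2$ and $\sigma_\pi=1/2$.*

*(a) An instance with $\kappa=4$, $\sigma=1/8$ and $h_\pi=2\sqrt T$, on which (7) requires $C_J\ge c\,h_\pi$. Such an instance also exists if $\widehat J_\pi$ is replaced by any other estimator.*

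*(b) An instance with $\beta=\pi$, $\sigma=1/2$ and $\kappa=T^{1/4}$, on which (7) requires $C_J\ge c\,\kappa$.*

The proofs are in Appendices B and C.

## 4 Related work

**Linear OPE.** The estimator, the assumptions and the form of (7) are due to Lazić et al. (2020), who build on the episodic and discounted analysis of Duan and Wang (2020). We know of no other proof of their theorem.

Evaluating an empirical Bellman equation at the true solution is an established idea. It underlies the instrumental-variable view of least-squares temporal difference learning (Bradtke and Barto, 1996). Identity (4) is an average-reward version of it, and is also a feature-space analogue of the perturbation formula for stationary distributions (Schweitzer, 1968).

The closest recent analyses are those of Perdomo et al. (2022) and Amortila et al. (2026). They treat discounted problems with independent samples, under the weaker assumption that the value function is linear. Such analyses must either control the inverse of an empirical Bellman matrix or keep it in the bound. Here feasibility bounds $\bar e$ directly, so $(I-\widehat M_\pi)^{-1}$ never enters the proof.

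**Average-reward OPE.** Liao et al. (2019) obtain rates and asymptotic distributions for a projected Bellman error estimator from independent trajectories. Zhang et al. (2021) give convergent gradient methods with linear features. These results concern other estimators and sampling models.

**Concentration and lower bounds.** Lemma A.1 is the known Hilbert-space Azuma inequality (Pinelis, 1994; see also Kallenberg and Sztencel, 1991). The proof we include combines Pinelis's hyperbolic cosine potential with the chord argument of Hoeffding (1963). Using the Poisson equation to reduce Markov chain concentration to martingale concentration follows Glynn and Ormoneit (2002). Appendix B uses the classical span contraction (Puterman, 1994). Appendix C applies Le Cam's two-point method to slowly mixing two-state chains, a familiar source of hard instances (Jaksch et al., 2010).

## 5 Conclusion and future work

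The OPE bound for ergodic linear MDPs follows from one identity and one martingale inequality. The identity also shows which quantity governs the error, namely the size of the target policy's value function. Fast mixing and feature excitation under the behavior policy do not control this quantity on their own. It would be useful to have an equally direct analysis for nonlinear rewards, where the choice among feasible distributions begins to matter.

## A Proof of Theorem 3.3 (policy evaluation error)

### A.1 Preliminaries

**Lemma A.1** (Vector Azuma inequality). *Let $D_1,\dots,D_T$ be martingale differences in a Euclidean space, with $\|D_t\|\le c$. Then $\|\frac1T\sum_tD_t\|\le c\,\varepsilon$ with probability at least $1-\delta/2$.*

*Proof.* Rescale so that $c=1$, and let $S_t=D_1+\dots+D_t$. The function $u\mapsto\cosh(\varepsilon\sqrt u)$ is increasing and convex on $[0,\infty)$, because its power series has nonnegative coefficients. With $\rho=\|S_{t-1}\|$,

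$$
\|S_t\|^2\le\rho^2+1+2\langle S_{t-1},D_t\rangle.
$$

Given the past, the right side lies in $[(\rho-1)^2,(\rho+1)^2]$ and its mean is the midpoint. Bounding the convex function by its chord gives

$$
\mathbf E\big[\cosh(\varepsilon\|S_t\|)\mid\text{past}\big]\le\tfrac12\cosh(\varepsilon(\rho-1))+\tfrac12\cosh(\varepsilon(\rho+1))=\cosh(\varepsilon\rho)\cosh\varepsilon.
$$

Hence $\mathbf E\cosh(\varepsilon\|S_T\|)\le(\cosh\varepsilon)^T\le\exp(T\varepsilon^2/2)$. By Markov's inequality, $\Pr(\|S_T\|>T\varepsilon)\le2\exp(-T\varepsilon^2/2)=\delta/2$. ∎

### A.2 Proof of Lemma 3.1

Suppose $M_\pi u=u$, and let $f=\phi^\top u$. By (1), $\Pi_\pi f=f+b_\pi^\top u$. Averaging under $d_\pi$ gives $b_\pi^\top u=0$. So $f$ is constant by ergodicity, and $u=0$ by A2. Thus $I-M_\pi$ is invertible.

Averaging (1) under $d_\pi$ gives $\mathbf E_{d_\pi}[\phi]^\top(I-M_\pi)=b_\pi^\top$, so $b_\pi^\top v=J_\pi$. Also $M_\pi v=v-w$. Since $\mathbf E[y_t\mid z_t]^\top=\phi(z_t)^\top M_\pi+b_\pi^\top$, multiplying (2) by $v$ yields

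$$
(1+\alpha)\begin{bmatrix}\widehat M_\pi\\ \hat b_\pi^\top\end{bmatrix}v=\begin{bmatrix}v-w\\ J_\pi\end{bmatrix}+\widehat\Sigma^{-1}N.
$$

Multiply on the left by $\bar e^\top$, and use (3) and $\widehat J_\pi=e^\top w$:

$$
(1+\alpha)\,e^\top v=e^\top v-\widehat J_\pi+J_\pi+\bar e^\top\widehat\Sigma^{-1}N.
$$

This is (4). ∎

### A.3 Proof of Lemma 3.2

The vector $v$ is deterministic. By the Markov property, the summands of $N$ are martingale differences, and their norms are at most $2C_\Phi^2\|v\|$. Lemma A.1 gives the first bound with probability at least $1-\delta/2$.

For the second, let $F(z)=\bar\phi(z)\bar\phi(z)^\top-\Sigma_\beta$. Iterating A1 gives $\|\Pi_\beta^k(z,\cdot)-d_\beta\|_1\le2\exp(-k/\kappa)$, and hence $\|\Pi_\beta^kF(z)\|_F\le2C_\Phi^2\exp(-k/\kappa)$. Since $\sum_{k\ge0}\exp(-k/\kappa)\le1+\kappa$, the function $G=\sum_{k\ge0}\Pi_\beta^kF$ satisfies

$$
F=G-\Pi_\beta G,\qquad\|G(z)\|_F\le2C_\Phi^2(1+\kappa).
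$$

Therefore

$$
T(\widehat\Sigma-\Sigma_\beta)=G(z_1)-G(z_{T+1})+\sum_{t=1}^T\big(G(z_{t+1})-\Pi_\beta G(z_t)\big).
$$

The last sum consists of martingale differences of Frobenius norm at most $4C_\Phi^2(1+\kappa)$. By Lemma A.1, with probability at least $1-\delta/2$,

$$
\|\widehat\Sigma-\Sigma_\beta\|_F\le4C_\Phi^2(1+\kappa)(1/T+\varepsilon)\le8C_\Phi^2(1+\kappa)\,\varepsilon.
$$

A union bound completes the proof. ∎

### A.4 Proof of the theorem

Work on the event (5). If $16C_\Phi^2(1+\kappa)\varepsilon\le\sigma$, then $\widehat\Sigma\succeq(\sigma/2)I$, and (4) gives

$$
|J_\pi-\widehat J_\pi|\le4C_\Phi^3\sigma^{-1}\|v\|\varepsilon+\alpha C_\Phi\|v\|.
$$

Otherwise, since $J_\pi$ and $\widehat J_\pi$ are both averages of rewards,

$$
|J_\pi-\widehat J_\pi|\le2C_\Phi\|w\|\le32C_\Phi^3\sigma^{-1}(1+\kappa)\|w\|\varepsilon.
$$

This proves (6).

Now let $\alpha\le\alpha_0$. Using $\alpha_0\le C_\Phi^2\sigma^{-1}\kappa\varepsilon$ and $\|v\|\le h_\pi\|w\|$, the right side of (6) is at most

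$$
\big((\kappa+4)h_\pi+32(1+\kappa)\big)C_\Phi^3\sigma^{-1}\varepsilon\|w\|\le C_J\,\kappa\,C_\Phi^3\sigma^{-1}\varepsilon\|w\|.
$$

The constant coordinate of $\bar\phi$ forces $C_\Phi\ge1$ and $\sigma,\sigma_\pi\le1$. Together with $4\le2(m+1)$, this gives (7). ∎

## B Proof of Corollary 3.4

Let $Z$ be the support of $d_\beta$. By ergodicity, $Z=\{(s,a):\beta(a|s)>0\}$. For $z,z'\in Z$, apply A1 to the distribution obtained from $d_\beta$ by moving the mass at $z'$ to $z$. This gives

$$
\|P(\cdot|z)-P(\cdot|z')\|_1=\|\Pi_\beta(z,\cdot)-\Pi_\beta(z',\cdot)\|_1\le2\exp(-1/\kappa).
$$

Let $Q=\phi^\top v$ and $\Delta=\max_ZQ-\min_ZQ$. By overlap, $V(s)=\phi(s,\pi)^\top v$ takes values in $[\min_ZQ,\max_ZQ]$. From (1) and Appendix A.2,

$$
Q(z)+J_\pi=r(z)+\sum_{s'}P(s'|z)V(s').
$$

Subtracting this equation at two points of $Z$ gives $\Delta\le2C_\Phi\|w\|+\exp(-1/\kappa)\Delta$. Hence $\Delta\le2(1+\kappa)C_\Phi\|w\|\le4\kappa C_\Phi\|w\|$.

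Let $q$ be the midpoint of the range of $Q$ on $Z$. Since $d_\pi$ is supported in $Z$, A3 gives

$$
\sigma_\pi\|v\|^2\le\mathbf E_{d_\pi}[(Q-q)^2]\le\Delta^2/4.
$$

So $\|v\|\le2\kappa C_\Phi\sigma_\pi^{-1/2}\|w\|$. The right side of (6) is then at most $(2\lambda+8+64)\,C_\Phi^4\kappa\sigma_\pi^{-1/2}\sigma^{-1}\varepsilon\|w\|$, which implies the claim. ∎

## C Proof of Proposition 3.5

**The instances.** For $0<\eta\le1/4$, define two MDPs, indexed by a sign, by

$$
\mathcal S=\{-1,1\},\quad\mathcal A=\{\tfrac12,1\},\quad\phi(s,a)=r(s,a)=as,\quad\mathbf E[s'\mid s,a]=(1-\eta)as\pm\eta/2.
$$

Both start at $s_1=1$. All transition probabilities are positive, so both are ergodic. Every function of $s'\in\{-1,1\}$ is affine, so (1) holds for every policy. A2 holds with $C_\Phi=\sqrt2$.

The target policy always plays $a=1$. Thus

$$
M_\pi=1-\eta,\qquad b_\pi=\pm\eta/2,\qquad h_\pi=1/\eta,\qquad J_\pi=\pm\tfrac12,\qquad\lambda_{\min}(\Sigma_\pi)=\tfrac12.
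$$

The $\ell_1$ distance between two laws on $\{-1,1\}$ equals the distance between their means. So for any behavior policy,

$$
\|(d-d_\beta)^\top\Pi_\beta\|_1=(1-\eta)\,\big|\mathbf E_d[\phi]-\mathbf E_{d_\beta}[\phi]\big|. \tag{8}
$$

**Feasibility.** Let $N_0=\frac1T\sum_tx_t(s_{t+1}-\mathbf E[s_{t+1}\mid z_t])$. Martingale differences are orthogonal, so $\mathbf E\|N_0\|^2\le2/T$. By (2),

$$
(1+\alpha)\begin{bmatrix}\widehat M_\pi\\ \hat b_\pi\end{bmatrix}=\begin{bmatrix}1-\eta\\ \pm\eta/2\end{bmatrix}+\widehat\Sigma^{-1}N_0. \tag{9}
$$

Suppose that

$$
\widehat\Sigma\succeq I/8\qquad\text{and}\qquad8\sqrt2\,\|N_0\|\le\alpha. \tag{10}
$$

Taking $\ell_1$ norms in (9) gives $|\widehat M_\pi|+|\hat b_\pi|<1$. Then $e=\hat b_\pi/(1-\widehat M_\pi)$ lies in $[-1,1]$, so it is the mean of a feasible distribution.

**Part (a).** Let $\beta$ always play $a=1/2$, and take $\eta=1/(2\sqrt T)$.

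The positive and negative parts of $d-d_\beta$ each have mass $\frac12\|d-d_\beta\|_1$. The negative part is supported where $|\phi|=1/2$. Hence (8) is at most $\frac34\|d-d_\beta\|_1$, and A1 holds with $\kappa=4$.

The stationary mean of $s$ under $\beta$ is $\pm\eta/(1+\eta)$. So $\Sigma_\beta$ has diagonal $(1/4,1)$ and off-diagonal entries of size at most $\eta/2$, which gives $\lambda_{\min}(\Sigma_\beta)\ge1/4-\eta/2$. Thus A3 holds with $\sigma=1/8$, and $\alpha_0=64/\sqrt T$.

By Lemma 3.2, the first condition in (10) holds with probability tending to one. By Markov's inequality applied to $\|N_0\|^2$, the second fails with probability at most $1/16$. For large $T$, the event $\mathcal E$ that a feasible distribution exists therefore has probability at least $0.93$. This event is determined by the data.

Under $\beta$, the transition probabilities of the two MDPs lie in $[1/4,3/4]$ and differ by $\eta/2$. For Bernoulli laws, $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. By the chain rule, the trajectory laws $\Pr_+$ and $\Pr_-$ have divergence at most $4T\eta^2/3=1/3$. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/6}<0.41$. Every estimator $\widehat J$ thus satisfies

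$$
\Pr\nolimits_+(\mathcal E,\ \widehat J\le0)+\Pr\nolimits_-(\mathcal E,\ \widehat J>0)\ge0.93-0.41>\tfrac12.
$$

In one of the two MDPs, with probability greater than $1/4$, a feasible distribution exists and the error is at least $1/2$. The right side of (7) is at most a universal multiple of $C_J/\sqrt T=2C_J/h_\pi$. Hence $C_J\ge c\,h_\pi$.

**Part (b).** Take the plus sign, $\beta=\pi$ and $\eta=T^{-1/4}$. By (8), A1 holds with $\kappa=1/\eta$. With $\sigma=1/2$ we get $\alpha_0=4\eta$.

Here $\kappa/\sqrt T\to0$ and $\|N_0\|=O_P(\eta^2)$. Together with Lemma 3.2, this shows that (10) holds with probability tending to one. By (9),

$$
\widehat J_\pi=\frac{\hat b_\pi}{1-\widehat M_\pi}=\frac{\eta/2+O_P(\eta^2)}{5\eta+O_P(\eta^2)}\longrightarrow\frac1{10}
$$

in probability, whereas $J_\pi=1/2$. The right side of (7) is at most a universal multiple of $C_J\kappa/\sqrt T=C_J/\kappa$. Hence $C_J\ge c\,\kappa$. ∎
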